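# Clipping-free weak limits and tests for two-stage adaptive experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive experiments move units away from inferior treatments, but the theory of inverse probability weighting asks for a floor on the assignment probabilities. For two-stage experiments with $N$ units, Niu and Ren showed that variance-stabilized weighted inverse probability weighted (WIPW) statistics converge to a Gaussian mixture when the floor $l_N$ satisfies $Nl_N\to\infty$. Their bounds are at best of order $N^{-1/4}$ for the approximation and $N^{-1/8}$ for the Type-I error. We remove the floor. For sampling rules with a bounded number of monotone pieces we identify all weak limits. They are mixtures of Gaussian and compound Poisson laws, and we give a necessary and sufficient condition for the Gaussian mixture to remain correct. An explicit Gaussian–Poisson mixture approximates the statistics in Kolmogorov distance at the optimal rate $N^{-1/2}$, uniformly in the signal and the floor. Simulating it gives tests with Type-I error $\alpha+O(N^{-1/2})$, even when an arm is dropped. We also find the exact worst-case order of the Gaussian mixture approximation for propensity weights $p^m$, $1/2\le m\le1$. Without a floor, its error vanishes if and only if $m>1/2$, and has order $N^{-1/2}$ if and only if $m\ge2/3$.

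## 1 Introduction

In a two-stage adaptive experiment, a pilot sample decides how treatments are assigned in a follow-up sample. Pooling the two samples improves precision, but the pooled estimators are generally not asymptotically normal. Inverse probability weighting adds a second difficulty. If the follow-up nearly abandons one arm, a few observations receive very large weights.

The usual remedy is to clip the assignment probabilities to $[l_N,1-l_N]$. This assigns units to an apparently inferior treatment for the sake of a normal approximation. We ask what the sampling distribution is without clipping, and whether tests must then be calibrated less accurately.

### 1.1 Relevant literature

*Normal limits.* Luedtke and van der Laan (2016), Zhang et al. (2020) and Hadad et al. (2021) reweight or standardize adaptive data to recover normality. Li and Zhao (2026) give a design-based theory that allows vanishing probabilities. Such results need each observation to be negligible. Bibaut and Kallus (2024) note that this can fail when a probability has order $1/N$.

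*Gaussian mixture limits.* Hirano and Porter (2023) and Chen and Andrews (2023) approximate batched experiments by Gaussian ones, and Park and Yoshida (2023) give asymptotic expansions. Che and Namkoong (2023) obtain the rate $N^{-1/6}$ without a floor, for unweighted batch sums. Cho et al. (2025) prove asymptotic validity of simulation-based tests for sample means under several designs without positivity. These last two papers do not inflate the contribution of a rarely sampled batch, as variance-stabilizing weights do.

The closest work is Niu and Ren (2025), abbreviated NR, whose setting and statistics we adopt. Their Theorem 1 gives Gaussian mixture limits for weights $p^m$ in two cases: $m=0$ with a fixed floor, and $m=1/2$ with $l_N\to0$ and $Nl_N\to\infty$. An appendix treats $m=1$ without a rate. For Lipschitz rules, their Theorem 2 bounds the bounded-Lipschitz error by $N^{-1/2}$ in the first case and by $l_N^{1/2}+(Nl_N)^{-1/2}$ in the second. Their Type-I error bounds are the square roots of these. They interpret the second bound as a trade-off between exploitation and stable inference.

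*Poisson-type limits.* Ma and Wang (2020) find non-Gaussian limits for inverse probability weighting with independent data. Ba et al. (2026) obtain Poisson limits for bandits with rare successes. Here it is the assignments that are rare, and the pilot makes their intensity random.

### 1.2 Our contributions

1. **Weak limits without clipping.** Theorem 1 allows any floor, including zero, and replaces fourth moments by uniformly integrable squares. It yields new limit laws. Theorem 3 says exactly when the limit of NR remains correct.

2. **Optimal rates.** Theorem 2 gives the rate $N^{-1/2}$ in both Kolmogorov and bounded-Lipschitz distance. It covers normalized statistics and discontinuous rules, and its constant does not depend on the floor. Theorem 3 gives matching lower bounds and a second threshold at $m=2/3$.

3. **Tests whose accuracy does not depend on exploitation.** Theorem 4 gives Type-I error $\alpha+O(N^{-1/2})$ for piecewise monotone rules. The best corresponding bounds in NR have order $N^{-1/4}$ for $m=0$ and $N^{-1/8}$ for $m=1/2$.

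The proof of Theorem 1 follows the stagewise conditioning scheme of Che and Namkoong, Chen and Andrews, and NR. Approximation by an accompanying compound Poisson law is classical (Gnedenko and Kolmogorov, 1954), as is Lindeberg's replacement method. We also use inequalities of Sweeting (1977) and Chen and Shao (2007). The main new tool is a comparison of follow-up laws that is uniform over the empty, Poisson and Gaussian regimes (Lemmas S3–S5).

### 1.3 Organization of the paper

Section 2 describes the experiment and the statistics. Section 3 states the results, and Section 4 discusses their limits. Proofs and an extension to more arms and stages are in the appendix.

## 2 Data generating procedure and test statistic

### 2.1 Two-stage adaptive data collection

Stage $t\in\{1,2\}$ has $N_t=q_tN$ units, with $q_1+q_2=1$. Units are i.i.d. and have potential outcomes $Y(s)\sim P_s$, $s\in\{0,1\}$. The pair $P=(P_0,P_1)$ may depend on $N$. Write $\mu_s,\sigma_s^2,\nu_s$ for the mean, variance and second moment of $P_s$. The signal is $c_N=\sqrt N(\mu_0-\mu_1)$.

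Given the past, each unit $u$ of stage $t$ receives arm $A_{tu}=s$ with probability $p_{ts}$, independently of other units and of the potential outcomes. We observe the corresponding outcome $Y_{tu}$. Put $\Lambda_{tsu}=\mathbf 1(A_{tu}=s)Y_{tu}/p_{ts}$.

1. **Pilot stage.** The probabilities $p_{1s}=e_s\in(0,1)$ are fixed. The interim statistic is $D_N=N_1^{-1/2}\sum_u(\Lambda_{10u}-\Lambda_{11u})$.
2. **Follow-up stage.** For a known Borel rule $\pi_N:\mathbb R\to[0,1]$, set $p_{20}=\pi_N(D_N)$ and $p_{21}=1-p_{20}$. Any clipping is part of $\pi_N$.

A rule has *$J$ pieces* if $\mathbb R$ splits into $J$ intervals on each of which it is monotone. Thompson sampling, $\varepsilon$-greedy, softmax and drop-the-loser rules have one piece, with or without clipping.

### 2.2 Weighted IPW test statistic

Fix $m\in[0,1]$. Let $d_s=\sum_tq_tp_{ts}^m$ and $\omega_{ts}=q_tp_{ts}^m/d_s$. The WIPW estimator and its variance estimator are

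$$
\hat\mu_s=\sum_t\frac{\omega_{ts}}{N_t}\sum_u\Lambda_{tsu},\qquad 
\hat V_s=\sum_t\frac{\omega_{ts}^2}{N_t^2}\sum_u(\Lambda_{tsu}-\hat\mu_s)^2 .
$$

Terms with $p_{ts}=0$ are omitted. With $\hat S_N^2=N\hat V_0+N\hat V_1$, the centered unnormalized and normalized statistics are

$$
L_N^{\mathcal U}=\sqrt N(\hat\mu_0-\hat\mu_1)-c_N,\qquad L_N^{\mathcal N}=L_N^{\mathcal U}/\hat S_N .
$$

We set $L_N^{\mathcal N}=0$ if $\hat S_N=0$. The symbol $\mathcal V$ stands for $\mathcal U$ or $\mathcal N$.

**A linear representation.** With $0^0=1$, define

$$
\xi_{tsu}=\frac{\mathbf 1(A_{tu}=s)Y_{tu}-p_{ts}\mu_s}{\sqrt{N_tp_{ts}}},\quad U_{ts}=\sum_u\xi_{tsu},\quad Q_{ts}=\sum_u\xi_{tsu}^2,\quad b_{ts}=\frac{\sqrt{q_t}\,p_{ts}^{m-1/2}}{d_s}. \tag{1}
$$

Set $\xi_{tsu}=0$ if $p_{ts}=0$. For $m<1/2$ that event will have vanishing probability, and any convention may be used on it. With $\delta_s=\hat\mu_s-\mu_s$, expanding the squares gives

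$$
\sqrt N\delta_s=\sum_tb_{ts}U_{ts},\qquad N\hat V_s=\sum_tb_{ts}^2\Big(Q_{ts}-2\delta_s\sqrt{p_{ts}/N_t}\,U_{ts}+p_{ts}\delta_s^2\Big). \tag{2}
$$

Also $D_N=\ell(U_1)+\sqrt{q_1}c_N$, where $U_t=(U_{t0},U_{t1})$ and $\ell(x)=x_0/\sqrt{e_0}-x_1/\sqrt{e_1}$.

## 3 Theoretical results

Section 3.1 states the limit theorem and its quantitative form, and Section 3.2 comments on them. Section 3.3 treats phase transitions and sharpness. Section 3.4 constructs the tests.

### 3.1 General theory: Gaussian–Poisson weak limits

The first two assumptions are for weak limits. The third is for finite-sample bounds.

**Assumption 1 (Moment conditions).** The $q_t\in(0,1)$ are fixed. The squared outcomes are uniformly integrable in $N$. The means and variances converge, and the limiting variances are positive.

**Assumption 2 (Sampling designs).** There is a function $\mathsf p$ such that, for almost every $x$ and every $x_N\to x$,
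$$p_N:=\pi_N(x_N+\sqrt{q_1}c_N)\to\mathsf p(x).$$
In addition:

1. If $m<1/2$, then $0<\mathsf p<1$ almost everywhere.
2. If $m=1/2$, then $N_2\min(p_N,1-p_N)\to\lambda(x)\in[0,\infty]$ along the same sequences. Unless $\lambda\in\{0,\infty\}$ almost everywhere, the laws $P_s$ converge weakly.

For $m\ne1/2$ we put $\lambda\equiv\infty$.

**Assumption 3 (Uniform bounds).** For some $\kappa\in(0,1/6]$, we have $q_t,e_s,\sigma_s^2\ge\kappa$ and $\mathbb EY(s)^4\le1/\kappa$. The rule takes values in $[l_N,1-l_N]$, where $l_N\in[0,1/2]$. If $m<1/2$, then $l_N\ge\kappa$.

For $m\ge1/2$, Assumption 3 therefore places no restriction on the rule.

**Form of limiting distributions.** Let $\Sigma_t$ have entries $\nu_s\mathbf 1(s=s')-\sqrt{p_{ts}p_{ts'}}\,\mu_s\mu_{s'}$, and call its diagonal entries $V_{ts}$. Then $\Sigma_t\succeq\operatorname{diag}(\sigma_0^2,\sigma_1^2)$. Given $P$ and functions $\mathsf p,\lambda$, generate $(U,Q)$ as follows.

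Draw $U_1\sim N(0,\Sigma_1)$ and put $Q_{1s}=V_{1s}$. Set $p_{20}=1-p_{21}=\mathsf p(\ell(U_1))$ and $\lambda=\lambda(\ell(U_1))$. Let $r$ be the *rare arm*, the one with the smaller follow-up probability $\underline p$ (arm $0$ in a tie). Let $\bar r=1-r$.

- If $\lambda=\infty$, draw $U_2\sim N(0,\Sigma_2)$ and put $Q_{2s}=V_{2s}$.
- If $0<\lambda<\infty$, independently draw $K\sim\mathrm{Poisson}(\lambda)$, $G\sim N(0,1)$ and $Y_1,Y_2,\ldots\sim P_r$. With $\tilde Y_i=Y_i-(1-\sqrt{1-\underline p})\mu_r$, put

$$
\begin{aligned}
U_{2r}&=\frac{\sum_{i\le K}\tilde Y_i-\lambda\mathbb E\tilde Y_1}{\sqrt\lambda}, & Q_{2r}&=\frac1\lambda\sum_{i\le K}\tilde Y_i^2,\\
U_{2\bar r}&=\sigma_{\bar r}G-\sqrt{\underline p}\,\mu_{\bar r}\frac{K-\lambda}{\sqrt\lambda}, & Q_{2\bar r}&=V_{2\bar r}.
\end{aligned} \tag{3}
$$

- If $\lambda=0$, put $U_{2r}=Q_{2r}=0$, $U_{2\bar r}=\sigma_{\bar r}G$ and $Q_{2\bar r}=V_{2\bar r}$.

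With $b_{ts}$ as in (1), define

$$
\bar{\mathbb W}_s=\sum_tb_{ts}U_{ts},\quad \mathbb V_s=\sum_tb_{ts}^2Q_{ts},\quad \mathbb W^{\mathcal U}(\mathsf p,\lambda)=\bar{\mathbb W}_0-\bar{\mathbb W}_1,\quad \mathbb W^{\mathcal N}(\mathsf p,\lambda)=\frac{\bar{\mathbb W}_0-\bar{\mathbb W}_1}{\sqrt{\mathbb V_0+\mathbb V_1}}.
$$

The case $\lambda\equiv\infty$ is the Gaussian mixture of NR.

**Theorem 1 (Weak convergence).** *Suppose Assumptions 1 and 2 hold. Then*
$$
\big(\sqrt N(\hat\mu_s-\mu_s),\,N\hat V_s\big)_{s=0,1}\Rightarrow(\bar{\mathbb W}_s,\mathbb V_s)_{s=0,1},\qquad L_N^{\mathcal V}\Rightarrow\mathbb W^{\mathcal V}(\mathsf p,\lambda),
$$
*where the right sides use the limiting moments and outcome laws.*

*Suppose instead that Assumption 1 holds, $m\ge1/2$, and every $\pi_N$ has at most $J$ pieces. Then every subsequence has a further subsequence satisfying Assumption 2, so there are no other weak limits.*

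For the quantitative result, take $\mathsf p(x)=\pi_N(x+\sqrt{q_1}c)$. Write $\mathbb W_N^{\mathcal V}(P,c)$ for the construction with $\lambda=N_2\min(\mathsf p,1-\mathsf p)$, and $\mathbb G_N^{\mathcal V}(P,c)$ for the one with $\lambda\equiv\infty$. Here $c$ is a free parameter that need not agree with the means of $P$.

We measure the roughness of the rule through the increasing function
$$
\phi_N(p)=\psi_N(p)-\psi_N(1-p),\qquad \psi_N(p)=p^{1/2}+p^{(m-1/2)_+}-\frac1{1+N^{1/2}p^{1-m}} .
$$
With $\operatorname{osc}$ denoting supremum minus infimum, set
$$
\Omega_N=\sup_y\int_y^{y+1}\operatorname{osc}\big(\phi_N\circ\pi_N;[x-N^{-1/2},x+N^{-1/2}]\big)\,dx .
$$
Finally, put
$$
\varepsilon_N=\begin{cases}N^{-1/2}\max\{l_N,\,N^{-1/(2-2m)}\}^{3m-2},&1/2\le m<2/3,\\ N^{-1/2},&\text{otherwise.}\end{cases}
$$
Let $d=d_{\mathrm K}+d_{\mathrm{BL}}$ be the sum of the Kolmogorov and bounded-Lipschitz distances.

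**Theorem 2 (A quantitative limit theorem without clipping).** *Under Assumption 3 there is a constant $C=C(\kappa,m)$ such that, for all $N$ and $\mathcal V\in\{\mathcal U,\mathcal N\}$:*

1. $d\big(L_N^{\mathcal V},\mathbb W_N^{\mathcal V}(P,c_N)\big)\le C(N^{-1/2}+\Omega_N)$;
2. $d\big(L_N^{\mathcal V},\mathbb G_N^{\mathcal V}(P,c_N)\big)\le C(\varepsilon_N+\Omega_N)$.

*If $\pi_N$ has $J$ pieces, then $\Omega_N\le24JN^{-1/2}$.*

Theorems 1 and 2 are proved in Appendices S2 and S3.

### 3.2 Remarks on the assumptions and results

**Remark 1 (Relation to Theorem 1 of NR).** Their proof uses the Lipschitz and step-function conditions through almost-everywhere continuity of the rule and its limit at $-\infty$. With their clipping conditions, these properties give Assumption 2 with $\lambda\equiv\infty$. Their theorem is thus a special case of Theorem 1.

**Remark 2 (Relation to Theorem 2 of NR).** Let $\pi_N$ be a fixed Lipschitz function clipped at $l_N$, with any number of pieces. If $l_N\ge\kappa$, then $\Omega_N=O(N^{-1/2})$. If $m=1/2$, then $\Omega_N=O((Nl_N)^{-1/2})$, because on $[l_N,1]$ the square root is $l_N^{-1/2}$-Lipschitz and the last term of $\psi_N$ is at most $(Nl_N)^{-1/2}$. Our bounds are therefore within theirs on their whole class of rules.

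Our approximations use the actual floor, signal and moments, whereas NR compare with the limit. Their term $l_N^{1/2}$ arises from replacing the known floor by zero, which moves $\sqrt{p_{2s}}$ by up to $l_N^{1/2}$. Theorem 4 allows a direct comparison in terms of Type-I error.

**Remark 3 (The restrictions that remain).** Some positivity is needed when $m<1/2$. If $\pi_N\equiv l_N\to0$ and $Nl_N\to\infty$, then $b_{20}\to\infty$ while $U_{20}$ is asymptotically normal, so $L_N^{\mathcal U}$ is not tight. Some regularity of the rule is also needed. With discrete outcomes, changing $\pi_N$ on a countable set can change the experiment entirely without affecting $\mathbb W_N^{\mathcal V}$.

### 3.3 Phase transitions and sharpness

**Theorem 3 (Sharpness).**

1. *Let $m=1/2$ and suppose Assumptions 1 and 2 hold. Then $L_N^{\mathcal U}\Rightarrow\mathbb W^{\mathcal U}(\mathsf p,\infty)$ if and only if $N\min_sp_{2s}\to\infty$ in probability.*
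2. *For all $m,N,q_t,e_s,l_N$ allowed by Assumption 3, there are a constant rule and two pairs $P,P'$ satisfying that assumption, with zero means and the same variances, under which the laws of $L_N^{\mathcal U}$ are at distance at least $\varepsilon_N/C$. This holds for each of $d_{\mathrm K}$ and $d_{\mathrm{BL}}$, with $C=C(\kappa,m)$.*
3. *For even $N$ there is an experiment with a constant rule, satisfying Assumption 3, in which $L_N^{\mathcal U}$ is at Kolmogorov distance at least $N^{-1/2}/C$ from every continuous law.*

The proof is in Appendix S4. By part 2, no approximation that uses only two moments of the outcomes can improve on $\varepsilon_N$. For rules with a bounded number of pieces, the worst-case Kolmogorov errors for $L_N^{\mathcal U}$ have exactly the following orders.

| Weights and floor | Gaussian mixture | Gaussian–Poisson mixture |
|---|---|---|
| $m=1/2$, floor $l_N$ | $\min\{1,(Nl_N)^{-1/2}\}$ | $N^{-1/2}$ |
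| $1/2<m<2/3$, no floor | $N^{-(2m-1)/(2-2m)}$ | $N^{-1/2}$ |
| $2/3\le m\le1$, no floor | $N^{-1/2}$ | $N^{-1/2}$ |

Three examples with $m=1/2$ illustrate the new regimes.

- **$\varepsilon$-greedy sampling.** Let $\pi_N(x)=l_N+(1-2l_N)\mathbf 1(x\ge0)$ with $N_2l_N\to\lambda_0<\infty$. Then $\lambda\equiv\lambda_0$, and the Gaussian mixture fails even under the null.
- **Unclipped Thompson sampling.** Let $\pi_N=\Phi$. If $c_N$ has a finite limit, then $\lambda\equiv\infty$ and clipping is unnecessary. Suppose instead that $c_N\to-\infty$ and $\sqrt{q_1}|c_N|-\sqrt{2\log N}\to k\in[-\infty,\infty]$. The normal tail estimate gives $\lambda(x)=\infty$ for $x>k$ and $\lambda(x)=0$ for $x<k$. There is thus a further transition inside the strong signal regime.
- **Unclipped softmax sampling.** Let $\pi_N(x)=1/(1+e^{-x})$, $c_N<0$ and $\sqrt{q_1}|c_N|-\log N_2\to k\in\mathbb R$. Then $\lambda(x)=e^{x-k}$, so the Poisson intensity is log-normal.

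### 3.4 Uniformly valid simulation-based tests

To test $H_0:c_N=c$, we modify the simulation procedure of NR.

1. **Estimation.** Let $\hat P_s$ be the empirical law of the *pilot* outcomes on arm $s$. If an arm has fewer than two distinct pilot outcomes, do not reject.
2. **Simulation.** Compute the $(1-\alpha)$-quantile $\hat t$ of $\mathbb W_N^{\mathcal V}(\hat P,c)$. In (3), this amounts to resampling a Poisson number of pilot outcomes.
3. **Decision.** Reject if $L_N^{\mathcal V}$, centered at $c$, exceeds $\hat t$.

As in NR, we analyze the exact quantile of the simulated law.

**Theorem 4 (Type-I error rate).** *Suppose Assumption 3 holds and $\alpha\in(0,1)$. Under $H_0$,*
$$
\big|\mathbb P(L_N^{\mathcal V}>\hat t)-\alpha\big|\le C(\kappa,m,\alpha)\,(N^{-1/2}+\Omega_N).
$$
*If $\mathbb G_N^{\mathcal V}(\hat P,c)$ is simulated instead, the same bound holds with $\varepsilon_N$ in place of $N^{-1/2}$.*

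The proof is in Appendix S5. The bound is uniform in $c$, so inverting the tests gives confidence sets with the same coverage error. For $J$-piece rules and $m\ge1/2$, the error is $O(JN^{-1/2})$ however strongly the rule exploits.

## 4 Conclusion and discussion

For variance-stabilizing weights, clipping is needed for Gaussian calibration but not for accurate inference. Keeping the Poisson fluctuations of the rare arm gives the rate $N^{-1/2}$ at every floor. This concerns calibration only, since exploitation can still affect power.

There are several limitations.

- **Scope of the rates.** The weak limit extends to more arms and stages (Appendix S6). Our rates cover only the difference of two means in two stages, and the lower bounds concern the unnormalized statistic.
- **Computation.** One draw from (3) has expected cost $O(1+\lambda)$, against $O(1)$ for a Gaussian draw. For $m\ge2/3$ the cheaper simulation already attains $N^{-1/2}$. We have not evaluated the tests numerically.

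## References

Ba, W., Fan, L., Glynn, P. W. and Harrison, J. M. (2026). Poisson limits of Bernoulli bandits. arXiv:2612.47167.

Bibaut, A. and Kallus, N. (2024). Demistifying inference after adaptive experiments. arXiv:2405.01281.

Che, E. and Namkoong, H. (2023). Adaptive experimentation at scale: a computational framework for flexible batches. arXiv:2303.11582.

Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

Cho, B., Bibaut, A. and Kallus, N. (2025). Simulation-based inference for adaptive experiments. arXiv:2506.02881.

Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38, 1672–1689.

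Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.

Hirano, K. and Porter, J. R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44, 713–742.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* 115, 1851–1860.

Niu, Z. and Ren, Z. (2025). Assumption-lean weak limits and tests for two-stage adaptive experiments. arXiv:2505.10747, version of April 2026.

Park, Y. and Yoshida, N. (2023). Asymptotic expansion for batched bandits. arXiv:2304.04170.

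Sweeting, T. J. (1977). Speeds of convergence for the multidimensional central limit theorem. *Ann. Probab.* 5, 28–41.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. *NeurIPS* 33.

# Appendix: Supplementary Material

**Notation.** The letter $G$ denotes a standard normal variable independent of everything else. Under Assumption 3, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$ and $m$, and in Appendix S5 also on $\alpha$. When proving upper bounds we may take $N$ large.

## S1 Probabilistic preliminaries

We use four known results.

**Fact 1** (van der Vaart, 1998, Theorem 18.11). Suppose $X_N\Rightarrow X$. Suppose that for almost every $x$ under the law of $X$, $x_N\to x$ implies $h_N(x_N)\to h(x)$. Then $h_N(X_N)\Rightarrow h(X)$.

In Facts 2–4, $W=k^{-1/2}\sum_{i\le k}X_i$, where the $X_i$ are i.i.d. and centered with identity covariance, and $\epsilon=k^{-1/2}\mathbb E|X_1|^3$.

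**Fact 2** (Chen and Shao, 2007, Theorem 2.1). In dimension one, let $\Delta$ be a function of $X_1,\ldots,X_k$, and let $\Delta_i$ be a function of $(X_j)_{j\ne i}$. Then
$$
d_{\mathrm K}(W+\Delta,G)\le6.1\,\epsilon+\mathbb E|W\Delta|+k^{-1/2}\sum_i\mathbb E|X_i(\Delta-\Delta_i)|.
$$

**Fact 3** (Goldstein, 2010). In dimension one, $|\mathbb Ef(W)-\mathbb Ef(G)|\le\epsilon$ for every $1$-Lipschitz $f$.

**Fact 4** (Sweeting, 1977, Theorem 1, for bounded functions). In dimension two, let $X$ be standard normal. There is an absolute constant $C$ such that, for every Borel $h$ with $|h|\le1$,
$$
|\mathbb Eh(W)-\mathbb Eh(X)|\le C\epsilon+C\,\mathbb E\sup_{|x-X|\le C\epsilon}|h(x)-h(X)|.
$$

## S2 Proof of Theorem 1

We first treat one stage with deterministic probabilities and finitely many arms, dropping the index $t$.

**Lemma S1 (Limit of one stage).** *Let $n\to\infty$ units be assigned with probabilities $p_{s,n}\to p_s$, where $np_{s,n}\to\lambda_s\in[0,\infty]$. Suppose the outcome laws satisfy Assumption 1 and converge weakly on the arms with $0<\lambda_s<\infty$. Then $(U_s,Q_s)_s$ converges jointly to the following law.*

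- *The $U_s$ with $\lambda_s=\infty$ are centered Gaussian with covariance $\nu_s\mathbf 1(s=s')-\sqrt{p_sp_{s'}}\mu_s\mu_{s'}$, and $Q_s=\operatorname{Var}U_s$.*
- *The other arms are independent of these and of each other. For them,*
$$(U_s,Q_s)=\Big(\lambda_s^{-1/2}\big(\textstyle\sum_{i\le K_s}Y_i-\lambda_s\mu_s\big),\ \lambda_s^{-1}\sum_{i\le K_s}Y_i^2\Big),$$
*with $K_s\sim\mathrm{Poisson}(\lambda_s)$ and $Y_i\sim P_s$ independent. This pair is read as $(0,0)$ if $\lambda_s=0$.*

*Proof.* Let $\mathcal R=\{s:\lambda_s<\infty\}$ and consider one unit $(A,Y)$. For $s\notin\mathcal R$ we have $|\xi_s|\le|\mu_s|/\sqrt n$ on $\{A\ne s\}$. So for each $\epsilon>0$ and large $n$,
$$
n\mathbb E[\xi_s^2;|\xi_s|>\epsilon]=\mathbb E\big[(Y(s)-p_{s,n}\mu_s)^2;\,|Y(s)-p_{s,n}\mu_s|>\epsilon\sqrt{np_{s,n}}\big]\to0.
$$
This is Lindeberg's condition. It also gives $Q_s-\mathbb EQ_s\to0$ in probability.

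For real $t_s,t_s'$, put
$$\theta=\sum_{s\notin\mathcal R}t_s\xi_s,\qquad \theta'=\sum_{s\in\mathcal R}\mathbf 1(A=s)(t_sY+t'_sY^2).$$
The event $\{A\in\mathcal R\}$ has probability $O(1/n)$. On it $\theta=O(n^{-1/2})$, and off it $\theta'=0$. Therefore
$$
n\mathbb E(e^{i(\theta+\theta')}-1)=n\mathbb E(e^{i\theta}-1)+n\mathbb E(e^{i\theta'}-1)+O(n^{-1/2}).
$$
By Lindeberg's condition, the first term converges to the Gaussian characteristic exponent. The second converges to $\sum_{s\in\mathcal R}\lambda_s\int(e^{i(t_sy+t_s'y^2)}-1)\,dP_s(y)$. This gives the joint limit of the Gaussian arms and of the raw sums and sums of squares on $\mathcal R$.

If $0<\lambda_s<\infty$, conclude from
$$Q_s=(np_{s,n})^{-1}\sum_u\mathbf 1(A_u=s)Y_u^2-p_{s,n}\mu_s^2-2\mu_s\sqrt{p_{s,n}/n}\,U_s.$$
If $\lambda_s=0$, arm $s$ is empty with probability tending to one. In that case $U_s=-\sqrt{np_{s,n}}\mu_s\to0$ and $Q_s=p_{s,n}\mu_s^2\to0$. ∎

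*Proof of Theorem 1.* Lemma S1 gives $U_1\Rightarrow N(0,\Sigma_1)$ and $Q_{1s}\to V_{1s}$ in probability. Let $f$ be a bounded Lipschitz function of
$$\big(U_1,(b_{1s},\,b_{2s},\,b_{2s}U_{2s},\,b_{2s}^2Q_{2s})_s\big).$$
Let $h_N(x)$ be its expectation when $U_1=x$ and the follow-up uses $p_{20}=\pi_N(\ell(x)+\sqrt{q_1}c_N)$. Define $h(x)$ likewise for the limit.

Suppose $x_N\to x$ and $\ell(x)$ is outside the null set of Assumption 2. The coefficients $b_{ts}$ then converge to finite limits. If $m=1/2$ or $0<\mathsf p(\ell(x))<1$, Lemma S1 gives $h_N(x_N)\to h(x)$. Here we use that $\lambda<\infty$ forces $\underline p=0$, so (3) agrees with the lemma.

In the remaining case $m>1/2$ and $b_{2r}\to0$. Since $\mathbb EU_{2r}^2=\mathbb EQ_{2r}\le\nu_r$, the terms of arm $r$ vanish, as they do in $h$. Arm $\bar r$ satisfies Lindeberg's condition, so again $h_N(x_N)\to h(x)$.

The limit of $\ell(U_1)$ has a density, so Fact 1 shows that the displayed vector converges weakly. Now (2) and $\delta_s=O_p(N^{-1/2})$ give the first assertion. The limiting denominator is positive because of the pilot terms.

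For the second assertion, consider $p_N(x)=\pi_N(x+\sqrt{q_1}c_N)$. Pass to a subsequence along which the $P_s$ converge weakly, the endpoints of the pieces converge in $[-\infty,\infty]$, and the directions of monotonicity are fixed. On each limiting open interval, apply Helly's theorem to $p_N$, $N_2p_N$ and $N_2(1-p_N)$, viewed as $[0,\infty]$-valued functions. At a continuity point $x$ of a monotone limit, convergence also holds along every $x_N\to x$. Only countably many points are excluded, so Assumption 2 holds. ∎

## S3 Proof of Theorem 2

### S3.1 Proof roadmap

**Step 1.** Replace the outcome noise of arm $\bar r$ by a Gaussian variable. This makes the test function smooth.

**Step 2.** Compare follow-up laws one unit at a time, uniformly in $\underline p$.

**Step 3.** Replace the pilot vector by a Gaussian vector.

Write $n=N_2$. We treat $\mathcal V=\mathcal N$. For $\mathcal V=\mathcal U$, replace every normalizing denominator by $1$.

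Assumption 3 gives $d_s\asymp1$ and $b_{ts}\lesssim1$, with $b_{ts}\asymp1$ for $(t,s)\ne(2,r)$. Put
$$
B=b_{2\bar r}\sigma_{\bar r},\qquad v_0=\sum_{(t,s)\ne(2,r)}b_{ts}^2V_{ts},\qquad S^2=v_0+b_{2r}^2Q_{2r}.
$$
Fix constants $B_0,s_0>0$ such that $B\ge B_0$ and $v_0\ge s_0$ whenever both variances are at least $\kappa/2$.

### S3.2 Step 1: smoothing by the frequent arm

Let $\mathcal F$ be generated by the pilot, the follow-up assignments, and the follow-up outcomes on arm $r$. Let $k$ be the follow-up count on arm $\bar r$. Given $\mathcal F$, the outcomes $Y_1,\ldots,Y_k$ on that arm are i.i.d. from $P_{\bar r}$. Put $X_i=(-1)^{\bar r}(Y_i-\mu_{\bar r})/\sigma_{\bar r}$ and $W=k^{-1/2}\sum_iX_i$. Then $L_N^{\mathcal U}=Z+B'W$, where
$$
B'=B\sqrt{\frac{k}{np_{2\bar r}}},\qquad Z=b_{10}U_{10}-b_{11}U_{11}+(-1)^r\Big\{b_{2r}U_{2r}-b_{2\bar r}\mu_{\bar r}\frac{k-np_{2\bar r}}{\sqrt{np_{2\bar r}}}\Big\}
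$$
are $\mathcal F$-measurable.

**Lemma S2 (Smoothing).** *Let $\|f\|_{\mathrm{BL}}\le1$, or let $f=\mathbf 1(\cdot\le t)$, where $t$ may depend on the pilot. Then*
$$\big|\mathbb Ef(L_N^{\mathcal N})-\mathbb Ef\big((Z+BG)/S\big)\big|\lesssim N^{-1/2}.$$

*Proof.* Let $S_1^2=\sum_{t,s}b_{ts}^2Q_{ts}$. Given the past, $U_{ts}^2$ and $Q_{ts}$ have means at most $\nu_s$. For $(t,s)\ne(2,r)$, $Q_{ts}$ has conditional mean $V_{ts}$ and variance $O(1/N)$. Hence
$$
\mathbb EZ^2\lesssim1,\quad \mathbb E[S^2\mid\text{pilot}]\lesssim1,\quad \mathbb E(S_1^2-S^2)^2\lesssim N^{-1},\quad \mathbb E|B'-B|\lesssim N^{-1/2}. \tag{E1}
$$
By (2), $|\hat S_N^2-S_1^2|\lesssim N^{-1}\sum_{t,s}U_{ts}^2$. Markov's and Chebyshev's inequalities then show that
$$\mathcal E=\{k\ge n/4,\ |\hat S_N^2-S_1^2|\le N^{-1/2},\ \hat S_N^2\ge s_0/2\}$$
has probability $1-O(N^{-1/2})$. The conditional estimates below are made on $\{k\ge n/4\}\in\mathcal F$, where $B'\asymp1$.

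*Lipschitz $f$.* On $\mathcal E$, replacing $\hat S_N$ by $S$ changes $f$ by at most $C|L_N^{\mathcal U}|(N^{-1/2}+|S_1^2-S^2|)$. This has mean $O(N^{-1/2})$. Next replace $W$ by $G$ using Fact 3 given $\mathcal F$, and $B'$ by $B$ using (E1).

*Indicator $f$.* Write $S_1^2=\mathbb E[S_1^2\mid\mathcal F]+\bar\eta$, where $\bar\eta=k^{-1}\sum_i\eta_i$. Each $\eta_i$ is a bounded multiple of the centered variable $(Y_i-p_{2\bar r}\mu_{\bar r})^2$, so it has bounded variance. Define
$$\Gamma_\pm(y)=\max\{s_0/2,\ \mathbb E[S_1^2\mid\mathcal F]+y\pm N^{-1/2}\}^{1/2}.$$
On $\mathcal E$ we have $\Gamma_-(\bar\eta)\le\hat S_N\le\Gamma_+(\bar\eta)$. So $\{L_N^{\mathcal N}\le t\}$ lies between the two events $\{L_N^{\mathcal U}\le t\Gamma_\pm(\bar\eta)\}$, in an order set by the sign of $t$. It suffices to treat each $\Gamma=\Gamma_\pm$.

The function $\zeta(y)=\Gamma(0)/\Gamma(y)-1$ vanishes at $0$ and has Lipschitz constant $O(\Gamma(0))$. We have
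$$
\frac{L_N^{\mathcal U}}{\Gamma(\bar\eta)}=\frac{Z+B'(W+\Delta)}{\Gamma(0)},\qquad \Delta=(Z/B'+W)\,\zeta(\bar\eta).
$$
Let $W_i=W-X_i/\sqrt k$ and $\Delta_i=(Z/B'+W_i)\zeta(\bar\eta-\eta_i/k)$. Then
$$|\Delta-\Delta_i|\lesssim\Gamma(0)\big\{|X_i\bar\eta|/\sqrt k+|Z/B'+W_i|\,|\eta_i|/k\big\}.$$
Given $\mathcal F$, we have $\|\bar\eta\|_2\lesssim k^{-1/2}$, both $W$ and $X_i$ have bounded fourth moments, and $W_i$ is independent of $(X_i,\eta_i)$. By Cauchy–Schwarz, all terms in Fact 2 are therefore $O(\Gamma(0)(1+|Z|)N^{-1/2})$. This bounds the conditional Kolmogorov distance from $L_N^{\mathcal U}/\Gamma(\bar\eta)$ to $(Z+B'G)/\Gamma(0)$.

Given $\mathcal F$, the normal variables $(Z+B'G)/\Gamma(0)$ and $(Z+BG)/S$ are at total variation distance at most
$$C|B'-B|+C(1+|Z|)\,|\Gamma(0)^2-S^2|.$$
Also $|\Gamma(0)^2-S^2|\le|\mathbb E[S_1^2-S^2\mid\mathcal F]|+N^{-1/2}$. By (E1) and Cauchy–Schwarz, both conditional distances have mean $O(N^{-1/2})$. They are uniform in $t$, so $t$ may be $\mathcal F$-measurable. ∎

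### S3.3 Step 2: comparison of follow-up laws

Fix a nonrandom Borel $f$ with $|f|\le1$. For $z=(a,v)\in\mathbb R\times[0,\infty)$, put $w=1+|a|$ and
$$g(z)=\mathbb Ef\Big(\frac{a+B_0G}{\sqrt{s_0+v}}\Big).$$
Define
$$
R_z(y,y')=g(a+y,v+y'^2)-g(z)-yg_a(z)-\tfrac12y^2g_{aa}(z)-y'^2g_v(z).
$$
Let $\chi_z(y)=R_z(y,y)/y^2$ and $\chi_z(0)=0$.

**Lemma S3 (Remainder bounds).** *With $\varrho^2=y^2+y'^2$,*
$$|\nabla R_z|\lesssim w^2\varrho^2,\qquad|R_z|\lesssim w^2\varrho^3,\qquad|\chi_z'(y)|\lesssim\frac{w^2}{(1+|y|)^2}\quad(y\ne0).$$
*In particular, $|\chi_z(y)|\lesssim w^2\min(1,|y|)$ and $\chi_z$ has total variation $O(w^2)$.*

*Proof.* Put $\theta=\frac12\log(s_0+v)$. Then $g$ integrates $f(x)$ against the density $e^\theta B_0^{-1}\varphi(x')$, where $x'=(e^\theta x-a)/B_0$ and $\varphi$ is the standard normal density. We have $\partial_ax'=-1/B_0$ and $\partial_\theta x'=x'+a/B_0$. So $\partial_a^i\partial_\theta^j$ multiplies this density by a polynomial in $(x',a)$ of degree at most $j$ in $a$. It follows that
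$$
|\partial_a^i\partial_v^jg(a,v)|\lesssim\Big(\frac{1+|a|}{1+v}\Big)^j,\qquad i+j\le3. \tag{E2}
$$
Now
$$\partial_yR_z=g_a(a+y,v+y'^2)-g_a(z)-yg_{aa}(z),\qquad\partial_{y'}R_z=2y'\{g_v(a+y,v+y'^2)-g_v(z)\}.$$
If $\varrho\le1$, Taylor's theorem and the bounds on $g_{aaa},g_{av},g_{vv}$ give $|\nabla R_z|\lesssim w^2\varrho^2$. If $\varrho>1$, (E2) bounds the two derivatives by $C(1+|y|)$ and $C|y'|(w+|y|)$, which gives the same estimate. Integrating bounds $R_z$, and these two estimates bound $\chi_z'$ for $0<|y|\le1$.

For $|y|>1$, $\chi_z(y)$ is a constant plus $y^{-2}\{g(a+y,v+y^2)-g(z)-yg_a(z)\}$. The term in braces is $O(|y|)$. By (E2), its derivative is at most $C+C|y|(w+|y|)/(1+y^2)\lesssim w$ in absolute value. ∎

Fix $U_1=x$ and $p_{20}=p\in[l_N,1-l_N]$. Let $H^{\mathrm E}(x,p,P)$, $H^{\mathrm P}(x,p,P)$ and $H^{\mathrm G}(x,p,P)$ be the resulting expectations of $f((Z+BG)/S)$, $f(\mathbb W_N^{\mathcal N})$ and $f(\mathbb G_N^{\mathcal N})$. For fixed $N$ and $m\ge1/2$, these functions and $\phi_N$ are continuous as $\underline p\downarrow0$. We may therefore assume $\underline p>0$. Put $\lambda=n\underline p$ and
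$$
\tau^2=b_{20}^2V_{20}+b_{21}^2V_{21}+2b_{20}b_{21}\sqrt{p_{20}p_{21}}\,\mu_0\mu_1,\qquad\bar v=\sum_{t,s}b_{ts}^2V_{ts},\qquad u_s=\frac{b_{2s}}{\sqrt{np_{2s}}}.
$$
Each of the three expectations has the form
$$
\mathbb Eg\Big(b_{10}x_0-b_{11}x_1+\sum_{j\le n}\alpha_j,\ \sum_{j\le n}\beta_j^2\Big) \tag{E3}
$$
with i.i.d. increments $(\alpha_j,\beta_j)$. Write $\alpha^\circ=\sqrt{(B^2-B_0^2)/n}\,G$. The increments are as follows.

*Exact.* With $I\sim\mathrm{Bernoulli}(\underline p)$ and $Y_1\sim P_r$,
$$
\alpha=(-1)^r\Big\{u_r(IY_1-\underline p\mu_r)+\frac{b_{2\bar r}\mu_{\bar r}(I-\underline p)}{\sqrt{n(1-\underline p)}}\Big\}+\alpha^\circ,\qquad\beta^2=u_r^2(IY_1-\underline p\mu_r)^2+\frac{v_0-s_0}n .
$$
*Poisson.* With $I\sim\mathrm{Poisson}(\underline p)$,
$$
\alpha=(-1)^r\Big\{u_r\Big(\sum_{i\le I}\tilde Y_i-\underline p\,\mathbb E\tilde Y_1\Big)+\frac{b_{2\bar r}\mu_{\bar r}(I-\underline p)}{\sqrt n}\Big\}+\alpha^\circ,\qquad\beta^2=u_r^2\sum_{i\le I}\tilde Y_i^2+\frac{v_0-s_0}n .
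$$
*Gaussian.* $\alpha=\sqrt{(\tau^2-B_0^2)/n}\,G$ and $\beta^2=(\bar v-s_0)/n$.

We have $\mathbb E\tilde Y_1=\sqrt{1-\underline p}\,\mu_r$, $\mathbb E\tilde Y_1^2=V_{2r}$ and $V_{2\bar r}=\sigma_{\bar r}^2+\underline p\mu_{\bar r}^2$. Hence in all three cases
$$\mathbb E\alpha=0,\qquad n\mathbb E\alpha^2=\tau^2-B_0^2,\qquad n\mathbb E\beta^2=\bar v-s_0. \tag{E4}$$

The next two lemmas will also be applied to empirical laws. For that reason they assume of the outcomes only that $\sigma_s^2\ge\kappa/2$, $\nu_s\le2/\kappa$ and $1+\mathbb E|Y(s)|^3\le\gamma$. Their constants do not depend on $\gamma$.

**Lemma S4 (One-unit expansion).** *For the exact and Poisson increments,*
$$
n\{\mathbb Eg(a+\alpha,v+\beta^2)-g(z)\}=\tfrac12(\tau^2-B_0^2)g_{aa}(z)+(\bar v-s_0)g_v(z)+\Psi(z)+O(\gamma w^2N^{-1/2}),
$$
*where*
$$\Psi(z)=\sum_sb_{2s}^2\int y^2\chi_z\big((-1)^su_sy\big)\,dP_s(y).$$
*For the Gaussian increments, the expansion holds with $\Psi$ omitted.*

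*Proof.* By (E4), it remains to evaluate $n\mathbb ER_z(\alpha,\beta)$. The Gaussian case follows from $|R_z|\lesssim w^2\varrho^3$.

In the other two cases, put $y=(-1)^ru_rIY_1$ and $\epsilon=C(1+|G|)/\sqrt n$. We have $\underline pu_r\lesssim n^{-1/2}$ and $|\tilde Y_1-Y_1|\le\underline p|\mu_r|$. So on $\{I\le1\}$, $|\alpha-y|\le\epsilon$ and $\big||\beta|-|y|\big|\le\epsilon$. Since $R_z$ is even in its second argument and $n\underline pu_r^2=b_{2r}^2$, Lemma S3 gives
$$
\mathbb E\big[|R_z(\alpha,\beta)-R_z(y,y)|;I\le1\big]\lesssim w^2\,\mathbb E[\epsilon(y^2+\epsilon^2);I\le1]\lesssim w^2n^{-3/2}.
$$
Moreover,
$$\mathbb E[R_z(y,y);I\le1]=\mathbb P(I=1)\,u_r^2\,\mathbb E\big[Y_1^2\chi_z((-1)^ru_rY_1)\big].$$

In the Poisson case, $|\mathbb P(I=1)-\underline p|\le\underline p^2$ and $\mathbb E[I^3;I\ge2]\lesssim\underline p^2$. On $\{I\ge2\}$,
$$|\alpha|+|\beta|\lesssim\lambda^{-1/2}\Big(|G|+\sum_{i\le I}(1+|Y_i|)\Big).$$
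Thus replacing $\mathbb P(I=1)$ by $\underline p$ and discarding $\{I\ge2\}$ costs $O(\gamma w^2\underline p^2\lambda^{-3/2})=O(\gamma w^2n^{-3/2})$.

This yields the term $s=r$ of $\Psi$. The term $s=\bar r$ is $O(\gamma w^2N^{-1/2})$, because $u_{\bar r}\lesssim N^{-1/2}$. ∎

To compare outcome laws, define
$$
\rho(P,P')=\sum_s\Big\{|\mu_s-\mu_s'|+\sup_t\Big|\int_{y\le t}y^2\,d(P_s-P_s')(y)\Big|\Big\}.
$$

**Lemma S5 (Uniform comparison).** *Put $M_x=(1+|x|)^2$. For $p,p'\in[l_N,1-l_N]$:*

1. $|H^{\mathrm E}-H^{\mathrm P}|(x,p,P)\lesssim\gamma M_xN^{-1/2}$;
2. $|H^{\mathrm P}-H^{\mathrm G}|(x,p,P)\lesssim\gamma M_x\varepsilon_N$;
3. $|H^{\mathrm P}(x,p,P)-H^{\mathrm P}(x',p',P)|\lesssim|x-x'|+\gamma M_x\{N^{-1/2}+|\phi_N(p)-\phi_N(p')|\}$;
4. $|H(x,p,P)-H(x,p,P')|\lesssim M_x\{\gamma N^{-1/2}+\rho(P,P')\}$ *for* $H\in\{H^{\mathrm P},H^{\mathrm G}\}$.

*Proof.* In (E3), replace the increments of one model by those of another, one at a time. At each replacement, the starting point plus the other increments forms an independent point $(a,v)$. It has $v\ge0$, and $\mathbb E(1+|a|)^2\lesssim M_x$ by (E4). So if the two expansions in Lemma S4 differ by at most $\delta w^2$ at every $z$, the expectations differ by $O(\delta M_x)$. Part 1 follows.

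*Part 2.* Lemma S3 gives
$$|\Psi(z)|\lesssim\gamma w^2\sum_sb_{2s}^2\min(1,u_s)\lesssim\gamma w^2\sum_s\min\{p_{2s}^{2m-1},\,N^{-1/2}p_{2s}^{3m-2}\}.$$
If $m\ge2/3$ or $l_N\ge\kappa$, the minimum is $O(N^{-1/2})$. If $1/2\le m<2/3$, its first entry is nondecreasing in $p_{2s}$ and its second is decreasing. They cross at $N^{-1/(2-2m)}$, so the minimum is at most $\varepsilon_N$ for $p_{2s}\ge l_N$.

*Part 3.* Let $\delta=|\phi_N(p)-\phi_N(p')|$. All six terms of $\phi_N$ are nondecreasing in $p$, so each changes by at most $\delta$. The quantities $d_s,b_{ts},\tau^2,\bar v$ are Lipschitz functions of $(p_{2s}^{1/2},p_{2s}^{(m-1/2)_+})_s$, and so change by $O(\delta)$.

Next, $u_s/(1+u_s)=(1+d_sk_s)^{-1}$ with $k_s=N^{1/2}p_{2s}^{1-m}$. Since $d_s\asymp1$, this is a Lipschitz function of $d_s$ and $(1+k_s)^{-1}$. It too changes by $O(\delta)$. Finally, Lemma S3 gives
$$
\Big|\frac{d}{du}\int y^2\chi_z(\pm uy)\,dP_s\Big|\lesssim w^2\int\frac{|y|^3}{(1+u|y|)^2}\,dP_s\le\frac{w^2}{(1+u)^2}\int(|y|^3+|y|)\,dP_s .
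$$
So the integral is $O(\gamma w^2)$-Lipschitz in $u/(1+u)$, and $\Psi$ changes by $O(\gamma w^2\delta)$. The starting point in (E3) moves by $O(|x-x'|+|x|\delta)$, and $g_a$ is bounded.

*Part 4.* Here $b_{ts}$ and $u_s$ are unchanged, while $\tau^2$ and $\bar v$ change by $O(\rho)$. Integrate by parts against the signed measure $y^2\,d(P_s-P'_s)$. The supremum and total variation of $y\mapsto\chi_z(\pm u_sy)$ are $O(w^2)$ for every value of $u_s$. Hence $\Psi$ changes by $O(w^2\rho)$. ∎

### S3.4 Step 3: the pilot stage

Under Assumption 3 we have $\gamma\lesssim1$. Let $f$ be the indicator of a half-line or satisfy $\|f\|_{\mathrm{BL}}\le1$. Put
$$h(x)=H^{\mathrm P}\big(x,\pi_N(\ell(x)+\sqrt{q_1}c_N),P\big).$$
Lemma S2 and Lemma S5(1) give $\mathbb Ef(L_N^{\mathcal N})=\mathbb Eh(U_1)+O(N^{-1/2})$. By construction, $\mathbb Ef(\mathbb W_N^{\mathcal N})=\mathbb Eh(X)$ with $X\sim N(0,\Sigma_1)$.

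The vector $U_1$ is a normalized i.i.d. sum whose summands have bounded third moments, and $\Sigma_1$ has eigenvalues of order one. Apply Fact 4 after standardization, and then Lemma S5(3). This gives
$$
|\mathbb Eh(U_1)-\mathbb Eh(X)|\lesssim N^{-1/2}+\mathbb E\big[M_X\,\mathcal O(\ell(X)+\sqrt{q_1}c_N)\big],
$$
where $\mathcal O(y)=\operatorname{osc}(\phi_N\circ\pi_N;[y-CN^{-1/2},y+CN^{-1/2}])$.

This oscillation is at most a sum of boundedly many oscillations over adjacent closed intervals of length $2N^{-1/2}$. So the integral of $\mathcal O$ over any unit interval is $O(\Omega_N)$. The variable $\ell(X)$ is centered normal with variance of order one, and $\mathbb E[M_X\mid\ell(X)=y]\lesssim1+y^2$. Summing over unit intervals bounds the last expectation by $C\Omega_N$. This proves part 1 of the theorem. Part 2 follows from Lemma S5(2).

Finally, the range of $\phi_N$ has length at most $6$. For a $J$-piece rule, $\phi_N\circ\pi_N$ therefore has total variation at most $12J$. Every $F$ satisfies $\int\operatorname{osc}(F;[x-\epsilon,x+\epsilon])\,dx\le2\epsilon\operatorname{TV}(F)$, so $\Omega_N\le24JN^{-1/2}$. ∎

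## S4 Proof of Theorem 3

**Part 1.** Fact 1 gives $N_2\min_sp_{2s}\Rightarrow\lambda(\ell(X))$ in $[0,\infty]$, where $X\sim N(0,\Sigma_1)$. The stated condition therefore means that $\lambda=\infty$ almost everywhere. Theorem 1 shows that it is sufficient.

For necessity, note that the $b_{ts}$ are bounded. Hence $\mathbb E\exp\{\theta\,\mathbb W^{\mathcal U}(\mathsf p,\infty)\}\le Ce^{C\theta^2}$ for all real $\theta$.

Suppose first that $0<\lambda<\infty$ on a set of positive measure. Then for some $M$ there is a pilot event of positive probability on which $|U_1|\le M$, $1/M\le\lambda\le M$, and the rare arm is a fixed $r$. On this event $\underline p=0$ and $b_{2r}$ is a positive constant. The conditional logarithmic moment generating function of $\mathbb W^{\mathcal U}(\mathsf p,\lambda)$ there is at least
$$-C|\theta|+\lambda\,\mathbb E(e^{y}-1-y),\qquad y=(-1)^r\theta b_{2r}Y(r)/\sqrt\lambda .$$
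Since $Y(r)$ is not almost surely zero, this grows at least exponentially in $|\theta|$ for one sign of $\theta$, uniformly on the event. So the two laws differ.

Otherwise $\lambda\in\{0,\infty\}$ almost everywhere. The second moments of the two laws then differ by $\mathbb E[b_{2r}^2\nu_r;\lambda=0]$. This is positive unless $\lambda=\infty$ almost everywhere.

**Part 2.** Take $\pi_N\equiv\max\{l_N,N^{-1/(2-2m)}\}$ if $1/2\le m<2/3$, and $\pi_N\equiv1/2$ otherwise. Let $P_1=N(0,1)$. Let $Y\sim P_0$ equal $2$ with probability $1/3$ and $-1$ otherwise. With $u_{ts}=b_{ts}/\sqrt{N_tp_{ts}}$, this choice gives
$$u_{ts}\lesssim1,\qquad\sum_tN_tp_{t0}u_{t0}^3\asymp\varepsilon_N\le1 .$$
The characteristic function of $L_N^{\mathcal U}$ is
$$\prod_t\big(p_{t0}\,\mathbb Ee^{i\theta u_{t0}Y}+p_{t1}e^{-\theta^2u_{t1}^2/2}\big)^{N_t}.$$
We have $\mathbb E\sin(xY)=-\frac23\sin x\,(1-\cos x)$. Let $0<\theta\le\theta_0$, with $\theta_0$ a small constant. Each base then has real part in $[1/2,1]$ and a negative argument of order $p_{t0}\theta^3u_{t0}^3$. The product has a negative argument of order $\theta^3\varepsilon_N$, which exceeds $-\pi/2$. Its modulus is at least $1-\theta^2\mathbb E(L_N^{\mathcal U})^2/2\ge1/2$. Therefore
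$$-\mathbb E\sin(\theta L_N^{\mathcal U})\gtrsim\theta^3\varepsilon_N .$$

Let $f(x)=\int\sin(\theta x)k(\theta)\,d\theta$, where $k$ is a smooth probability density with compact support in $(0,\theta_0)$. Then $f$ is an odd Schwartz function and $-\mathbb Ef(L_N^{\mathcal U})\gtrsim\varepsilon_N$. Obtain $P'$ by replacing $Y$ with $-Y$. This reflects the law of $L_N^{\mathcal U}$ and reverses the sign of $\mathbb Ef(L_N^{\mathcal U})$. Since $f$ has finite total variation and finite bounded-Lipschitz norm, both lower bounds follow.

**Part 3.** Take $q_t=e_s=1/2$, $\pi_N\equiv1/2$ and symmetric $\pm1$ outcomes. Then $L_N^{\mathcal U}$ is $2N^{-1/2}$ times a sum of $N$ independent signs. It has an atom of order $N^{-1/2}$ at zero. ∎

## S5 Proof of Theorem 4

Let $F$ and $\hat F$ be the distribution functions of $\mathbb W_N^{\mathcal V}(P,c)$ and $\mathbb W_N^{\mathcal V}(\hat P,c)$. Let $t$ be the $(1-\alpha)$-quantile of $F$. We keep the convention of Appendix S3 for $\mathcal V=\mathcal U$.

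**Estimation error.** For the empirical law $\hat P_s$ of $k$ i.i.d. draws,
$$
\mathbb E\sup_x\Big|\int_{y\le x}y^2\,d(\hat P_s-P_s)\Big|\le4\big(\mathbb EY(s)^4/k\big)^{1/2}.
$$
To see this, symmetrize, condition on the ordered sample, and apply Doob's $L^2$ inequality to the partial sums.

Let $\mathcal E'$ be the event that each pilot count is at least $N_1e_s/2$ and $\rho(\hat P,P)\le\rho_0$. Choose the constant $\rho_0$ so small that $\hat\sigma_s^2\ge\kappa/2$ and $\hat\nu_s\le2/\kappa$ on $\mathcal E'$. Let $\hat\gamma=1+\sum_s\int|y|^3\,d(P_s+\hat P_s)$. Conditioning on the pilot assignments gives
$$\mathbb P(\mathcal E'^c)\lesssim N^{-1/2},\qquad\mathbb E[\rho(\hat P,P);\mathcal E']\lesssim N^{-1/2},\qquad\mathbb E[\hat\gamma;\mathcal E']\lesssim1.$$

On $\mathcal E'$, the two Gaussian pilot laws are at total variation distance $O(\rho(\hat P,P))$. Together with Lemma S5(4), this gives $\|\hat F-F\|_\infty\lesssim\rho(\hat P,P)+\hat\gamma N^{-1/2}$. Hence
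$$\mathbb E\big[\|\hat F-F\|_\infty;\mathcal E'\big]\lesssim N^{-1/2}. \tag{E5}$$

**Quantile error.** By (E3), $F$ is the law of $(a+B_0G)/\sqrt{s_0+v}$, where $(a,v)$ is independent of $G$ and $\mathbb E(a^2+v)\lesssim1$. Chebyshev's inequality gives $|t|\lesssim1$. With probability at least $1/2$ the pair $(a,v)$ lies in a fixed compact set, so the density of $F$ is bounded below on $[t-1,t+1]$. Therefore
$$\min(1,|\hat t-t|)\lesssim\|\hat F-F\|_\infty .$$
Redefine $\hat t=t$ outside $\mathcal E'$, which changes the rejection probability by $O(N^{-1/2})$. By (E5), $\mathbb E\min(1,|\hat t-t|)\lesssim N^{-1/2}$.

**Rejection probability.** Since $\hat t$ depends only on the pilot, Lemma S2 applies to both thresholds. It gives
$$
\begin{aligned}
|\mathbb P(L_N^{\mathcal V}\le\hat t)-\mathbb P(L_N^{\mathcal V}\le t)|&\lesssim N^{-1/2}+\mathbb E\Big|\Phi\Big(\frac{\hat tS-Z}B\Big)-\Phi\Big(\frac{tS-Z}B\Big)\Big|\\
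&\lesssim N^{-1/2}+\mathbb E\big[(1+S)\min(1,|\hat t-t|)\big]\lesssim N^{-1/2}.
\end{aligned}
$$
The last step uses $\mathbb E[S\mid\text{pilot}]\lesssim1$. Since $F(t)=1-\alpha$, Theorem 2(1) completes the proof. For $\mathbb G_N^{\mathcal V}$, the same argument applies with $H^{\mathrm G}$ and Theorem 2(2). ∎

## S6 Extension to more arms and stages

Allow finitely many arms and stages, with fixed positive $q_t$ and $p_{1s}$, and let $1/2\le m\le1$. Formulas (1) and (2) are unchanged. Put $E_t=(p_{ts},U_{ts},Q_{ts})_s$, and suppose stage $t$ uses the probability vector $\pi_{t,N}(E_1,\ldots,E_{t-1})$. This covers rules based on earlier stagewise sums and sums of squares, with the true means absorbed into $\pi_{t,N}$.

Given measurable vector-valued maps $\mathsf p_t$ and $\lambda_t$, define a limit sequence recursively. After history $h$, stage $t$ has probabilities $\mathsf p_t(h)$, and $(U_{ts},Q_{ts})_s$ has the law in Lemma S1 with parameters $\mathsf p_t(h)$ and $\lambda_t(h)$.

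**Theorem S1 (Several arms and stages).** *Suppose the outcome laws satisfy Assumption 1 and converge weakly. Suppose that for each $t$, almost every history $h$ of the limit sequence, and every $h_N\to h$,*
$$\pi_{t,N}(h_N)\to\mathsf p_t(h),\qquad N_t\pi_{t,N}(h_N)\to\lambda_t(h)$$
*coordinatewise in $[0,\infty]$. Then $(E_t)_t$ converges weakly to the limit sequence. Jointly over the arms,*
$$\big(\sqrt N(\hat\mu_s-\mu_s),\,N\hat V_s\big)\Rightarrow\Big(\sum_tb_{ts}U_{ts},\ \sum_tb_{ts}^2Q_{ts}\Big).$$

*Proof.* Use induction on $t$, starting from Lemma S1. For a bounded Lipschitz function of $(E_1,\ldots,E_t)$, Lemma S1 shows that its expectation after history $h_N$ converges to its limiting expectation after $h$. Fact 1 and the induction hypothesis give convergence of the unconditional expectations. The $b_{ts}$ are bounded continuous functions of the probabilities, so (2) gives the last assertion. ∎
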